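\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{Worst-case optimality of a scalar metric in progressive hedging for multistage stochastic variational inequalities with few variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variable and nonsymmetric metrics have been proposed to accelerate progressive hedging. We determine what they can achieve in the worst case. With a fixed scalar metric and anchoring, $k$ iterations give residual at most $R/(k+1)$, where $R$ bounds the norm of a solution. We construct linear multistage problems with $O(\log k)$ stages and only $O(\log^9k)$ variables per scenario on which \emph{every} scenario decomposition method has residual above $R/(1600k)$ after $k$ rounds. The method may be randomized, use arbitrary nonsymmetric metrics and unlimited central computation, and solve polynomially many subproblems per scenario in each round. Earlier lower bounds of this order need at least on the order of $k$ variables per subproblem. With $N$ stages, the number of variables at which the scalar metric becomes optimal is $k^{\Theta(1/N)}$, up to logarithmic factors.
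\end{abstract}

\section{Introduction}\label{sec:intro}

Multistage stochastic variational inequalities \cite{RW:17} describe optimization and equilibrium when information is revealed gradually. In extensive form, the problem is
\begin{equation}\label{svi}
\text{Find } x\in\NN,\ w\in\MM\ \text{ such that }\ w(\xi)\in T_\xi(x(\xi))\ \text{ for every scenario }\xi,
\end{equation}
where each $T_\xi:\R^n\rightrightarrows\R^n$ is maximally monotone, $\NN$ is the nonanticipativity subspace and $\MM=\NN^\bot$. The standard decomposition scheme for \eqref{svi} is progressive hedging \cite{RW:91,RS:19}, which iterates
\begin{equation}\label{ph}
\hat x^k(\xi)=(rI+T_\xi)^{-1}(rx_k(\xi)+w_k(\xi)),\quad x_{k+1}=P\hat x^k,\quad w_{k+1}=w_k-rP^\bot\hat x^k,
\end{equation}
with $P$ and $P^\bot$ the projections onto $\NN$ and $\MM$.

One way to speed up \eqref{ph} is to use \emph{variable metrics}. Symmetric matrices replace $rI$ in \cite{Rock:24,LRS:26,ZYS:26}. The algorithm AIPHA of Buscaglia, Lotito and Parente \cite{BLP:26} admits nonsymmetric ones, together with relative errors and a correction step. Its linear rate is local and depends on a subtransversality constant. In the two-stage experiments of \cite{BLP:26}, the nonsymmetric metric saves time by making the subproblems cheap, but it needs more iterations than a tuned scalar metric. This raises the question whether \emph{any} rule for choosing metrics has a better guarantee on the number of iterations.

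The benchmark comes from \emph{anchoring}. Halpern's iteration applied to \eqref{ph} has residual $O(1/k)$ \cite{Lie:21}. Lower bounds of this order are known for nonexpansive mappings \cite{PR:22} and for proximal oracles \cite{WS:16}, and there are related bounds for distributed and parallel methods \cite{AS:15,Nem:94,DG:20,BJLLS:19}. In all of them, the hard operators depend on a number of variables at least proportional to $k$. They do not cover the situation for which scenario decomposition was designed, namely a very large number of small subproblems.

In that situation there are reasons to expect much more from \emph{low-dimensional methods}. For two-stage problems, cutting planes reach accuracy $\varepsilon$ in $O(n\log(1/\varepsilon))$ sweeps over the scenarios. For convex optimization with any number of stages, the method of \cite{DJLPY:22} makes on average only $n$ oracle calls per scenario, up to a logarithmic factor, although it makes them one after another. For stagewise independent problems of fixed state dimension, dual dynamic programming has iteration bounds polynomial in the horizon \cite{Lan:22,Lec:26}.

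We show that this expectation is false. On problems with a polylogarithmic number of variables per scenario, no decomposition method improves on anchored progressive hedging with $r=1$ by more than an absolute constant factor (Theorem~\ref{thm:lower}). For smooth strongly convex programs of the same size, tuned progressive hedging is optimal up to a logarithm (Corollary~\ref{cor:smooth}). With $N$ stages and $n$ variables, the number of rounds needed for relative accuracy $\varepsilon$ lies between
\[
\min\{\varepsilon^{-1},\,n^{N/8}\}\qquad\text{and}\qquad\min\{\varepsilon^{-1},\,n^{N}\},
\]
up to a constant factor in $\varepsilon^{-1}$ and powers of $\log(1/\varepsilon)$ multiplying $n$ (Corollary~\ref{cor:phase}). We do not determine the exact exponent of $n$.

The proof encodes pointer chasing \cite{NW:93,Yeh:20} in a stochastic linear feasibility problem. Reductions of this kind have been used for distributed linear programming \cite{AKZ:19}. The difficulty here is conditioning. A convex encoding of a table lookup in low dimension amplifies errors, so a long chain of lookups becomes trivial at accuracy $1/k$. We use the scenario tree to control this amplification: hash functions send correct and incorrect pointers to different subtrees, and this is repeated at every stage. Charging an incorrect computation to the steps where it leaves the correct one is reminiscent of refereed games \cite{FK:97}.

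Section~\ref{sec:prelim} fixes the model and collects standard tools. Section~\ref{sec:lower} proves the lower bound, Section~\ref{sec:upper} gives the complementary algorithms, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

At stage $t=1,\dots,N$, a decision $x_t\in\R^{n_t}$, $n_t\ge1$, precedes an observation $\xi_t$ from a finite set. Let $n=\sum_tn_t$. The histories $(\xi_1,\dots,\xi_t)$ are the nodes of depth $t$ of the scenario tree. Its $s$ leaves are the scenarios, with probabilities $p(\xi)>0$. A policy $\xi\mapsto x(\xi)\in\R^n$ belongs to $\NN$ if each $x_t$ depends only on the node of depth $t-1$, at which we say that $x_t$ is \emph{decided}.

We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean product and norm. For policies we use $\langle x,w\rangle=\sum_\xi p(\xi)(x(\xi),w(\xi))$ and its norm $\|\cdot\|$. The operator $T$ acts as $T_\xi$ in scenario $\xi$. We put $[M]=\{1,\dots,M\}$, and $c$ denotes absolute constants.

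A problem has \emph{radius} $R$ if some solution satisfies $\|x^*+w^*\|\le R$. The residual of $(x,w)\in\NN\times\MM$ is
\[
\res(x,w)=\|x-(I+T)^{-1}(x+w)\|,
\]
which is the length of the step \eqref{ph} with $r=1$. If $T=N_\CC$ with $\CC=\prod_\xi C(\xi)$, then $\res(x,w)\ge\dist(x,\CC)$.

A \emph{subproblem} for scenario $\xi$ is the evaluation of $(A+T_\xi)^{-1}(q)$, where $q\in\R^n$ and $A$ is positive definite but not necessarily symmetric. A \emph{decomposition method of width $Q$} knows the tree, the probabilities and $R$, and it proceeds in rounds. In a round, each scenario solves at most $Q$ subproblems. Their data $(A,q)$ may depend arbitrarily on a random seed, on all answers of all scenarios in earlier rounds, and on that scenario's own earlier answers in the current round. The output $(x,w)\in\NN\times\MM$ is any function of the seed and the answers.

The metrics need not be bounded, vary slowly or preserve $\NN$. An exact iteration of AIPHA, with metrics chosen from the available information, is one round of width one. A larger width accommodates inner solvers and finite-difference Jacobians.

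We use two published inequalities. If $U$ is nonexpansive with a fixed point $z^*$, $z_0=0$ and $z_{j+1}=\frac{j+1}{j+2}Uz_j$, then \cite{Lie:21}
\begin{equation}\label{halpern}
\|z_k-Uz_k\|\le 2\|z^*\|/(k+1).
\end{equation}
A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume \cite{Gru:60}.

The next two lemmas are standard, and we prove the forms we need. The first is the random coding bound. The second is the round elimination argument of \cite{NW:93,Yeh:20}. Let $M=2^m$.

\begin{lemma}\label{lem:hash}
Let $g\ge2$ be an integer, $\kappa=2mg$ and $W=6g$. There are maps $h_1,\dots,h_\kappa:[M]\to[W]$ such that, for all $a\ne a'$, the equality $h_\sigma(a)=h_\sigma(a')$ holds for at most $\kappa/g$ indices $\sigma$. Consequently there are unit vectors $v(a)\in\R^{12mg^2}$ with $0\le(v(a),v(a'))\le1/g$ for $a\neq a'$.
\end{lemma}

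\begin{proof}
For independent uniform maps, a given pair agrees at $2m$ or more indices with probability at most $\binom{\kappa}{2m}W^{-2m}\le(e/6)^{2m}<M^{-2}$. There are fewer than $M^2$ pairs. Take for $v(a)$ the normalized indicator vector of $\{(\sigma,h_\sigma(a)):\sigma\in[\kappa]\}$.
\end{proof}

Given \emph{tables} $\varphi_1,\dots,\varphi_K:[M]\to[M]$, define the \emph{pointers} $\pi_0=1$ and $\pi_j=\varphi_j(\pi_{j-1})$.

\begin{lemma}\label{lem:chase}
Let the tables be independent and uniform. One player holds those of odd index and another those of even index. In each of fewer than $K$ rounds, both send a message determined by their own tables and by the messages of earlier rounds. The messages have prescribed lengths, with $B$ bits in total. Then any function of the messages equals $\pi_K$ with probability at most
$1/M+K\sqrt{(B+Km)/M}$.
\end{lemma}

\begin{proof}
We may assume that there are $K-1$ rounds. Let $Z_r$ consist of the messages of the first $r$ rounds and of $\pi_1,\dots,\pi_r$. Prescribing $Z_r$ imposes separate conditions on the odd and the even tables, so these two groups are independent given $Z_r$. Let $\epsilon_r$ be the expected total variation distance between the law of $\pi_{r+1}$ given $Z_r$ and the uniform law. Then $\epsilon_0=0$.

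For $r\le K-2$, let $V$ be the message sent in round $r+1$ by the holder of $\varphi_{r+2}$. Given $Z_r$, the other message and $\pi_{r+1}$ are functions of the other player's tables, hence independent of $(V,\varphi_{r+2})$. Let $\tau(a)\in[0,1]$ be the distance from uniform of the law of $\varphi_{r+2}(a)$ given $(Z_r,V)$. The independence gives
\[
\epsilon_{r+1}=\E\,\tau(\pi_{r+1})\le\epsilon_r+\frac1M\sum_a\E\,\tau(a).
\]
By the inequalities of Pinsker and Jensen, $(\E\tau(a))^2$ is at most the mutual information $I(\varphi_{r+2}(a);Z_r,V)$, in bits. The entries of $\varphi_{r+2}$ are independent, so these informations sum to at most the entropy of $(Z_r,V)$, which is at most $B+Km$. Thus $\epsilon_{r+1}\le\epsilon_r+\sqrt{(B+Km)/M}$. A function of $Z_{K-1}$ equals $\pi_K$ with probability at most $1/M+\epsilon_{K-1}$.
\end{proof}

\section{The lower bound}\label{sec:lower}

\subsection{A family of routed feasibility problems}

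Fix integers $m\ge1$, $H\ge0$ and $L,L_0\ge2$, and put
\[
K=L^HL_0,\qquad \gamma=\frac1{4(H+1)},\qquad g=16L(H+1).
\]
Take $h_1,\dots,h_\kappa:[M]\to[W]$ from Lemma~\ref{lem:hash} for this $g$, and let
\begin{equation}\label{bK}
b=L\kappa W=3072\,m(H+1)^2L^3,\qquad \bar K=K+\sqrt b\sum_{t=1}^HL^t .
\end{equation}
The family has one problem for each choice of tables $\varphi_1,\dots,\varphi_K$.

\paragraph{Signals.}
For $j=0,\dots,K$, let $\gamma_j=\gamma$ if $L_0$ divides $j$, and $\gamma_j=1/(2L_0)$ otherwise. Lemma~\ref{lem:hash} provides unit vectors $v_j(a)\in\R^{12m/\gamma_j^2}$ with mutual products in $[0,\gamma_j]$. Put $e_j(a)=(1,v_j(a))$. We use the same vectors for all multiples of $L_0$ and denote them by $v(a)$ and $e(a)$. A \emph{signal of index $j$} is a vector of the space containing the $e_j(a)$.

\paragraph{Tree.}
There are $H+1$ stages and all scenarios are equiprobable. A node of depth $t<H$ is a \emph{router}. It has $b$ children, labelled $(\ell,\sigma,\omega)\in[L]\times[\kappa]\times[W]$. A node of depth $H$ is a \emph{chain node}. It has two children, an odd and an even scenario. Thus $s=2b^H$.

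Each router or chain node $u$ carries an interval $[i_u,j_u]$. The root $o$ carries $[0,K]$. The interval of a router is cut into $L$ equal parts, and the child $(\ell,\sigma,\omega)$ carries the $\ell$th part. All endpoints are multiples of $L_0$.

\paragraph{Variables.}
Each router or chain node $u$ has a \emph{port} $X_u=(X_u^{\rm in},X_u^{\rm out})$, a pair of signals of indices $i_u$ and $j_u$. It is decided at the parent of $u$, except that $X_o$ is decided at the root. A chain node $u$ also has \emph{inner signals} $Y_{u,j}$ of indices $i_u<j<j_u$, decided at $u$. We write $Y_{u,i_u}=X_u^{\rm in}$ and $Y_{u,j_u}=X_u^{\rm out}$.

The port and the inner signals of $u$ are its \emph{blocks}, and the \emph{level} $t(z)$ of such a block $z$ is the depth of $u$. The decision variables are the scaled blocks $\alpha_zz$, where
\begin{equation}\label{scale}
\alpha_z^2=\begin{cases}
1&\text{for the port of the root},\\
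(LW)^t/\sqrt b&\text{for a port of level }t\ge1,\\
(LW)^H&\text{for an inner signal}.
\end{cases}
\end{equation}

\paragraph{Constraints.}
The polyhedron $C(\xi)$ is defined by the following conditions.
\begin{enumerate}
\item $X_o^{\rm in}=e(\pi_0)$ and $X_o^{\rm out}\in\mathrm{conv}\{e(a):a\in[M]\}$.
\item For each router $u$ above $\xi$, there are weights $\lambda_a\ge0$, indexed by $a=(a_0,\dots,a_L)\in[M]^{L+1}$, such that
\begin{equation}\label{router}
X_u=\sum_a\lambda_a\big(e(a_0),e(a_L)\big),\qquad
X_{u'}=\sum_{a:\,h_\sigma(a_{\ell-1})=\omega}\lambda_a\big(e(a_{\ell-1}),e(a_\ell)\big)
\end{equation}
for every child $u'=(\ell,\sigma,\omega)$ of $u$.
\item For the chain node $u$ above $\xi$, and each $j\in(i_u,j_u]$ with the parity of $\xi$,
\begin{equation}\label{lookup}
(Y_{u,j-1},Y_{u,j})\in\Gamma_j:=\mathrm{cone}\big\{\big(e_{j-1}(a),e_j(\varphi_j(a))\big):a\in[M]\big\}.
\end{equation}
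\end{enumerate}
We take $T=N_\CC$. Only \eqref{lookup} involves the tables, and each scenario involves tables of a single parity.

Call the root \emph{active}. A child $u'=(\ell,\sigma,\omega)$ of an active router is active if $\omega=h_\sigma(\pi_{i_{u'}})$. There are $(L\kappa)^t$ active nodes of depth $t\le H$. Define $x^*\in\NN$ by giving every signal of index $j$ of an active node the value $e_j(\pi_j)$, and setting all other blocks to zero.

Then $x^*\in\CC$. Indeed, at an active router we put weight one on the sequence of true pointers, and at the other routers all weights vanish. So $(x^*,0)$ solves \eqref{svi}. Since $|e_j(a)|^2=2$ and a node of depth $t\le H$ has probability $b^{-t}$,
\[
\|x^*\|^2=4+4\sqrt b\sum_{t=1}^HL^t+2(L_0-1)L^H\le4\bar K.
\]
Every member of the family therefore has radius $R:=2\sqrt{\bar K}$.

\subsection{Stability}

The following estimate is the core of the argument. It says that errors accumulate only additively over the $K$ lookups.

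\begin{proposition}\label{prop:stab}
Let $x\in\NN$ satisfy $\dist(x,\CC)\le R/(400\bar K)$, and let $(y_0,y)$ be its signal $X_o^{\rm out}$. Then $\pi_K$ is the unique maximizer of $a\mapsto(v(a),y)$.
\end{proposition}

\begin{proof}
For a signal $Y=(Y_0,Y')$ of index $j$, let $\err(Y)=\max\{0,Y_0-(v_j(\pi_j),Y')\}$. This function is $\sqrt2$-Lipschitz, and for nonnegative weights
\begin{equation}\label{err}
(1-\gamma_j)\sum_{a\ne\pi_j}\lambda_a\ \le\ \err\Big(\sum_a\lambda_ae_j(a)\Big)\ \le\ \sum_{a\ne\pi_j}\lambda_a .
\end{equation}

Let $\hat x$ be the projection of $x$ onto $\CC$. For a block $z$ of $x$, let $\hat z(\xi)$ be the corresponding block of $\hat x(\xi)$, and put
\[
\rho_z^2=\sum_\xi p(\xi)|\hat z(\xi)-z|^2,\qquad \theta_z=\sqrt{2b^{t(z)}}\,\rho_z .
\]
The sum runs over the scenarios below the node where $z$ is decided. Then $\|x-\hat x\|^2=\sum_z\alpha_z^2\rho_z^2$. By Jensen's inequality, the conditional mean of $\hat z$ over any set of these scenarios of probability at least $b^{-t(z)}/2$ is within $\theta_z$ of $z$. We abbreviate $\theta_{X_u}$ to $\theta_u$.

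Let $\Theta=\sum\kappa^{-t(z)}\theta_z$, summed over the blocks of active nodes. We have $(L\kappa)^t\kappa^{-2t}b^t=(L^2W)^t$, so \eqref{scale} and the Cauchy--Schwarz inequality give
\begin{equation}\label{Theta}
\Theta^2\le2\Big(1+\sqrt b\sum_{t=1}^HL^t+(L_0-1)L^H\Big)\|x-\hat x\|^2\le2\bar K\|x-\hat x\|^2\le136^{-2}.
\end{equation}

We claim that every active node $u$ satisfies
\begin{equation}\label{claim}
\err(X_u^{\rm out})\le3\,\err(X_u^{\rm in})+\Delta_u,
\end{equation}
where
\[
\Delta_u=\begin{cases}
8\sum_{z\text{ block of }u}\theta_z&\text{if $u$ is a chain node},\\[3pt]
6\theta_u+\dfrac\beta\kappa\sum_{u'\text{ active child of }u}(\Delta_{u'}+6\theta_{u'})&\text{if $u$ is a router},
\end{cases}
\]
and $\beta=(1+4/g)^L/(1-\gamma)$. Since $4L/g=\gamma\le1/4$, we have $\beta\le e^{7\gamma/3}$, and hence $\beta^{H+1}<2$.

\emph{Chain nodes.} Fix $j\in(i_u,j_u]$. In the scenario below $u$ with the parity of $j$, the signals of $\hat x$ satisfy \eqref{lookup}. As $\varphi_j(a)\ne\pi_j$ implies $a\ne\pi_{j-1}$, \eqref{err} yields $\err(\hat Y_{u,j})\le\err(\hat Y_{u,j-1})/(1-\gamma_{j-1})$. Therefore
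\[
\err(Y_{u,j})\le\frac{\err(Y_{u,j-1})+\sqrt2\,(\theta_{Y_{u,j-1}}+\theta_{Y_{u,j}})}{1-\gamma_{j-1}},
\]
where $\theta_u$ is used for the two end signals. The product of the $L_0$ denominators is at least $\frac34\cdot\frac12$, and each block occurs twice. This proves \eqref{claim}.

\emph{Routers.} Suppose that \eqref{claim} holds for the active children of $u$. Let bars denote conditional means of $\hat x$ over the scenarios below $u$. All these scenarios impose the convex constraint \eqref{router}, so the barred ports satisfy it with some weights $\lambda_a$. Let $a^*_0,\dots,a^*_L$ be the true pointers at the division points of $[i_u,j_u]$, and put
\[
\delta_\ell=\sum_{a:\,a_\ell\ne a^*_\ell}\lambda_a .
\]
Consider the active child $u'=(\ell,\sigma,h_\sigma(a^*_{\ell-1}))$. Every sequence with $a_{\ell-1}=a^*_{\ell-1}$ contributes to $\bar X_{u'}$. Among these sequences, those with $a_\ell\neq a^*_\ell$ have weight at least $\delta_\ell-\delta_{\ell-1}$. By \eqref{err} and \eqref{claim},
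\begin{equation}\label{step}
(1-\gamma)(\delta_\ell-\delta_{\ell-1})\le\err(\bar X_{u'}^{\rm out})\le3\,\err(\bar X_{u'}^{\rm in})+\Delta_{u'}+6\theta_{u'} .
\end{equation}
Moreover, $\err(\bar X_{u'}^{\rm in})$ is at most the weight of the sequences with $a_{\ell-1}\ne a^*_{\ell-1}$ and $h_\sigma(a_{\ell-1})=h_\sigma(a^*_{\ell-1})$. By Lemma~\ref{lem:hash}, its average over $\sigma$ is at most $\delta_{\ell-1}/g$. Averaging \eqref{step} over $\sigma$, we obtain
\[
\delta_\ell\le\Big(1+\frac4g\Big)\delta_{\ell-1}+\frac1{(1-\gamma)\kappa}\sum_\sigma(\Delta_{u'}+6\theta_{u'}).
\]
By \eqref{err}, $\delta_0\le\err(\bar X_u^{\rm in})/(1-\gamma)$ and $\err(\bar X_u^{\rm out})\le\delta_L$. Iterating over $\ell$ gives
\[
\err(\bar X_u^{\rm out})\le\beta\,\err(\bar X_u^{\rm in})+\frac\beta\kappa\sum_{u'}(\Delta_{u'}+6\theta_{u'}).
\]
Removing the bars costs $\sqrt2(1+\beta)\theta_u\le6\theta_u$, and \eqref{claim} follows.

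\emph{The root.} In the expansion of $\Delta_o$, a block of level $t$ has coefficient at most $14(\beta/\kappa)^t$. Hence $\Delta_o\le28\Theta$. Let bars now denote means over all scenarios. Since $\bar X_o^{\rm in}=e(\pi_0)$, inequalities \eqref{claim} and \eqref{Theta} give
\[
\err(\bar X_o^{\rm out})\le4\sqrt2\,\theta_o+28\Theta\le34\Theta\le1/4 .
\]
The signal $\bar X_o^{\rm out}=(1,\bar y)$ is a convex combination of the $e(a)$. Let $\delta$ be its weight on $a\ne\pi_K$. Then $(v(\pi_K),\bar y)\ge3/4$,whereas for $a\ne\pi_K$ we have, by \eqref{err},
\[
(v(a),\bar y)\le\gamma+(1-\gamma)\delta\le1/2 .
\]
Finally, $|y-\bar y|\le\theta_o<1/8$.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{thm:lower}
Let $k,N,Q$ be positive integers and $\Lambda=\log_2(2kQ)$. In each case below there is a finite family of problems \eqref{svi} with $T_\xi=N_{C(\xi)}$ and $C(\xi)$ polyhedral. They have a common radius $R$ and a common tree, with at most $N$ stages and $s\le k^3(c\Lambda)^{4N}$ equiprobable scenarios. On a uniformly chosen member, the output of any decomposition method of width $Q$ that uses at most $k$ rounds satisfies the stated bound with probability at least $9/10$.
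\begin{enumerate}
\item[(a)] The number of variables is $n\le c\,k^{8/N}\Lambda^9$, and $\res(x,w)\ge\dist(x,\CC)>\dfrac R{1600\,k}$.
\item[(b)] The number of variables is $n\le c\,k^{3/N}\Lambda^9$, and $\res(x,w)\ge\dist(x,\CC)>\dfrac R{1600\,k\sqrt n}$.
\end{enumerate}
In particular, for $N\ge\log_2k$, statement (a) holds with $n=O(\Lambda^9)$.
\end{theorem}

\begin{proof}
\emph{Parameters.} Take $L=\max\{2,\lceil k^{1/N}\rceil\}$ and $m=\lceil c_0\Lambda^2\rceil$, where the absolute constant $c_0$ is fixed below. Put $D=111\sqrt m\,\Lambda L^{3/2}$ in case (a), and $D=1$ in case (b). Let $H$ be the largest integer in $\{1,\dots,N-1\}$ with $DL^H\le k$, and let $H=0$ if there is none. Set $L_0=\lfloor k/L^H\rfloor+1$. Then
\[
L^H\le k<K\le2k,\qquad H+1\le\Lambda,\qquad 2\le L_0\le DL+1 .
\]
If $H=0$, then $\bar K=K$. If $H\ge1$, then $\bar K\le K+2\sqrt b\,L^H$ and $b\le n$, and in case (a) we also have $L_0\ge D\ge2\sqrt b$. Hence
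\begin{equation}\label{Kbar}
\bar K\le4k\ \text{ in case (a)},\qquad \bar K\le4k\sqrt n\ \text{ in case (b)}.
\end{equation}
A scenario has $1+Hb$ ports and $L_0-1$ inner signals, so
\[
n=O\big(L^3m^2\Lambda^5+L_0^3m\big),\qquad s=2b^H\le2k^3(3072\,m\Lambda^2)^H .
\]
These give the stated bounds on $n$ and $s$.

\emph{Answers have short descriptions.} Let $\hat x=(A+N_{C(\xi)})^{-1}(q)$. By Carath\'eodory's theorem, each pair of signals of $\hat x$ constrained by \eqref{lookup} is a conic combination of at most as many generators of $\Gamma_j$ as it has coordinates. Pairs of the same parity have disjoint coordinates. So at most $n$ table entries $(a,\varphi_j(a))$ are involved in total.

Let $C'$ be obtained from $C(\xi)$ by keeping only these generators. Then $\hat x\in C'\subset C(\xi)$, so $q-A\hat x\in N_{C'}(\hat x)$. Since $A$ is positive definite, this inclusion determines $\hat x$. Therefore $\hat x$ can be recovered exactly from $(A,q)$ and a message of $2mn$ bits.

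\emph{Reduction.} Choose the tables independently and uniformly, and fix the seed of the method. The two players of Lemma~\ref{lem:chase} can simulate it. In each round, they solve the subproblems of the scenarios of their respective parities and exchange the short descriptions. This takes $k<K$ rounds and $B=2ksQmn$ bits. By the bounds above,
\[
\log_2\big(400K^2(B+Km)\big)=O\big(\Lambda\log(2m\Lambda)\big),
\]
with an implied constant independent of $c_0$. For $c_0$ large enough this quantity is at most $m$. Then no function of the messages equals $\pi_K$ with probability greater than $1/10$.

The output of the method is a function of the messages. By Proposition~\ref{prop:stab}, it satisfies $\dist(x,\CC)\le R/(400\bar K)$ with probability at most $1/10$. Averaging over the seed and using \eqref{Kbar} completes the proof.
\end{proof}

The obstruction persists without constraints and under strong regularity.

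\begin{corollary}\label{cor:smooth}
For the family of Theorem~\ref{thm:lower}(a), let $\mu=\frac12(1600k)^{-2}$ and
\[
f_\xi(x)=\tfrac12\dist(x,C(\xi))^2+\tfrac\mu2|x|^2,\qquad f(x)=\sum_\xi p(\xi)f_\xi(x(\xi)).
\]
The $f_\xi$ are $\mu$-strongly convex with $(1+\mu)$-Lipschitz gradients, and the minimizer of $f$ on $\NN$ has norm at most $R$. After $k$ rounds on $T_\xi=\nabla f_\xi$, any method of width $Q$ has $f(x)-\min_\NN f>\mu R^2/2$ with probability at least $9/10$.
\end{corollary}

\begin{proof}
We have $\min_\NN f\le f(x^*)\le\mu R^2/2$, which bounds the minimizer. A gap of at most $\mu R^2/2$ thus implies $\dist(x,\CC)\le\sqrt{2\mu}\,R=R/(1600k)$.

To describe an answer $\hat x$, form $C'$ as before from the projection of $\hat x$ onto $C(\xi)$. That point is also the projection of $\hat x$ onto $C'$. So $\hat x$ is the unique solution of the same subproblem with $C'$ in place of $C(\xi)$, and the reduction applies unchanged.
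\end{proof}

On these problems, \eqref{ph} with $r=\sqrt{\mu(1+\mu)}$ converges linearly with factor $1-\Theta(\sqrt\mu)$, by the Douglas--Rachford estimate of \cite{GB:17}. It reaches the gap $\mu R^2/2$ in $O(k\log(2k))$ iterations. Tuning one scalar is therefore optimal up to a logarithm.

\begin{remark}
The proof of Theorem~\ref{thm:lower} uses only the number of bits that a scenario reveals. It remains valid if each scenario also broadcasts $Q$ arbitrary bits about its data in every round, for instance to help choose the next metric.
\end{remark}

\begin{remark}
The hard problems require many rounds but little total work. By \cite[Theorem 1.2]{DJLPY:22}, a sum of convex Lipschitz functions, depending on $d_1,d_2,\dots$ coordinates, can be minimized to relative accuracy $\varepsilon$ with $O(d\log(d/\varepsilon))$ subgradient evaluations, where $d=\sum_id_i$. Apply this to $\sum_\xi\dist(x(\xi),C(\xi))$ on $\NN$, with $N\ge\log_2k$ and $Q\le k$. Then a number of projections per scenario that is on average polylogarithmic in $k$ gives residual $R/k^{2}$. By Theorem~\ref{thm:lower}, these projections cannot be arranged in $k$ parallel rounds when $k\ge1600$.
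\end{remark}

\section{Complementary algorithms}\label{sec:upper}

Two algorithms show how far Theorem~\ref{thm:lower} can go. Both are built from known ideas, have width one and use only scalar metrics.

\begin{algo}[Anchored progressive hedging]\label{alg:anchor}
Start from $x_0=w_0=0$. At iteration $j=0,1,\dots$, perform \eqref{ph} with $r=1$ and multiply the resulting pair by $(j+1)/(j+2)$.
\end{algo}

The mapping $U=(2P-I)\circ(2(I+T)^{-1}-I)$ is nonexpansive, and $x^*+w^*$ is a fixed point. The step \eqref{ph} with $r=1$ sends $z=x+w$ to $\frac12(z+Uz)$, so $\res(x,w)=\frac12\|z-Uz\|$. By \eqref{halpern} applied to $\frac12(I+U)$, Algorithm~\ref{alg:anchor} has residual at most $2R/(k+1)$. If the step \eqref{ph} is doubled in length before the multiplication, then \eqref{halpern} applies to $U$ itself and gives
\begin{equation}\label{anchor}
\res(x_k,w_k)\le R/(k+1).
\end{equation}

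The second algorithm nests the classical centre of gravity method \cite{NY:83} along the tree. For $\varepsilon\in(0,1]$, let $\mu=\varepsilon/8$ and
\[
V_\xi(x)=\frac{x-(I+\mu T_\xi)^{-1}(x)}\mu,\qquad G_\xi(x)=V_\xi(x)+\mu x,\qquad \eta_t=\frac{\mu^2}2\Big(\frac{\mu^6}{160}\Big)^t.
\]
Evaluating $G_\xi$ takes one subproblem. The Yosida approximation $V_\xi$ is $\mu$-cocoercive, so increments satisfy
\begin{equation}\label{G}
(\Delta G_\xi,\Delta x)\ge\mu|\Delta V_\xi|^2+\mu|\Delta x|^2\ge\max\big\{\mu|\Delta x|^2,\tfrac\mu2|\Delta G_\xi|^2\big\}.
\end{equation}

For a node $u$ of depth $t$, let $\|\cdot\|_u$ be the norm conditional on $u$. Let $P_u$ be the projection onto the nonanticipative policies below $u$ whose first $t$ decisions vanish. For a history $h$ of $t$ decisions, $\bar h$ denotes the constant policy $(h,0)$.

\begin{algo}[Nested centre of gravity method, $\mathrm{Solve}(u,h)$]\label{alg:nested}
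Policies are returned together with their values of $G$.
\begin{enumerate}
\item \emph{Initialization:} Use one round to compute $S=\|G(\bar h)\|_u$. If $u$ is a leaf or $S=0$, return $\bar h$. Otherwise let $\Omega\subset\R^{n_{t+1}}$ be the ball of radius $2S/\mu$ about $0$.
\item \emph{Subtree step:} Let $z$ be the centroid of $\Omega$. Run $\mathrm{Solve}(u',(h,z))$ in parallel for all children $u'$ of $u$, and join the results into a policy $x$. Let $\hat g$ be the conditional mean, given $u$, of the stage $t+1$ component of $G(x)$.
\item \emph{Update:} If $|\hat g|\le\eta_tS/2$, return $x$. Otherwise intersect $\Omega$ with $\{y:(\hat g,y-z)\le0\}$ and go to the subtree step.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:upper}
On any problem \eqref{svi} of radius $R$, Algorithm~\ref{alg:nested} started at the root stops within $\prod_{t=1}^N\big(cNn_t\log(2/\varepsilon)\big)$ rounds. Its output $x$ and $w=P^\bot V(x)$ satisfy $\res(x,w)\le\varepsilon R$.
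\end{theorem}

\begin{proof}
We show by backward induction that $\mathrm{Solve}(u,h)$ returns $x$ with $\|P_uG(x)\|_u\le\eta_tS$. This is clear at the leaves and when $S=0$.

For given $z$, the equations $P_{u'}G=0$ for the children of $u$ have a unique nonanticipative solution $x^z$ with history $(h,z)$. Let $g(z)$ be the conditional mean of the stage $t+1$ component of $G(x^z)$. The product $(\Delta g,\Delta z)$ equals the conditional mean of $(\Delta G_\xi,\Delta x^z(\xi))$. By \eqref{G}, $g$ is therefore $\mu$-strongly monotone and $(2/\mu)$-Lipschitz. At its zero $z^*$ we have $P_uG(x^{z^*})=0$, so $|z^*|\le\|x^{z^*}-\bar h\|_u\le S/\mu$.

For $z\in\Omega$, the constant policy $(h,z,0)$ has $\|G\|_u\le5S/\mu^2$. By the induction hypothesis, the children's quantities $\|P_{u'}G(x)\|_{u'}$ have conditional root mean square at most $5\eta_{t+1}S/\mu^2=\mu^4\eta_tS/32$. This proves the required bound whenever the algorithm returns. With \eqref{G}, it also gives $|\hat g-g(z)|\le\mu^2\eta_tS/16$.

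If the algorithm does not return, then $|g(z)|\ge\eta_tS/4$. So $d=|z-z^*|\ge\mu\eta_tS/8$ and $|\hat g-g(z)|\le\mu d/2$. It follows that $(\hat g,z-z^*)\ge\mu d^2/2$ and $|\hat g|\le3d/\mu$. Every cut thus retains the ball of radius $\mu^3\eta_tS/48$ about $z^*$. Comparing volumes, there are at most $3n_{t+1}\ln(96/(\mu^4\eta_t))$ cuts. Multiplying over the stages gives the bound on the rounds.

At the root, $V(x^*+\mu w^*)=w^*$ implies $S=\|V(0)\|\le2R/\mu$. So $v=V(x)$ satisfies $\|Pv+\mu x\|\le\mu R$. As $v\in T(x-\mu v)$, monotonicity gives $\mu\langle v-w^*,v\rangle\le\langle Pv,x-x^*\rangle$. With $Z^2=\|x\|^2+\|v\|^2$, this yields $Z^2-ZR\le R(Z+R)$, and hence $Z\le3R$. Finally, $(I+T)^{-1}$ is nonexpansive and maps $x-\mu v+v$ to $x-\mu v$. Therefore
\[
\res(x,w)\le2\mu\|v\|+\|Pv\|\le\mu(\sqrt5\,Z+R)\le8\mu R.\qedhere
\]
\end{proof}

Let $\mathcal K(n,N,\varepsilon)$ be the least number of rounds in which a method of width one attains $\res\le\varepsilon R$, with probability at least $1/2$, on every problem of radius $R$ with at most $N$ stages and at most $n$ variables per scenario.

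\begin{corollary}\label{cor:phase}
For $\varepsilon\le1/1600$ and $\Lambda=\log_2(1/\varepsilon)$,
\[
\min\Big\{\frac1{1600\,\varepsilon},\ \Big(\frac n{c\Lambda^9}\Big)^{N/8}\Big\}-1\ \le\ \mathcal K(n,N,\varepsilon)\ \le\ \min\Big\{\frac1\varepsilon,\ (cn\Lambda)^N\Big\}.
\]
For $\varepsilon=n^{-N}/1600$, the lower bound improves to $(n/(c\Lambda^9))^{N/3}-1$.
\end{corollary}

\begin{proof}
The upper bounds follow from \eqref{anchor} and Theorem~\ref{thm:upper}, since $\prod_tNn_t\le n^N$. For the first lower bound, apply Theorem~\ref{thm:lower}(a) with $Q=1$ and $k$ the integer part of the minimum on the left. For the second, apply Theorem~\ref{thm:lower}(b) with $k=\lfloor(n/(c\Lambda^9))^{N/3}\rfloor$, and note that $k\sqrt n\le n^N$. In both cases we may assume $k\ge1$, and then $\log_2(2k)\le\Lambda$.
\end{proof}

Thus anchored progressive hedging is optimal up to an absolute constant once $n\ge c\,\varepsilon^{-8/N}\Lambda^9$. It is not optimal when $n$ is much smaller than $\varepsilon^{-1/N}/\Lambda$.

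\section{Conclusions}\label{sec:concl}

In the worst case, no rule for choosing metrics, symmetric or not, improves the order of the residual of anchored progressive hedging during the first $n^{\Omega(N)}$ iterations, provided $n$ exceeds a fixed polynomial in $N$. The same holds for every other synchronous scenario decomposition method. A provable benefit of variable metrics in this range must therefore come from further structure, such as an explicit affine model with few constraints, or from cheaper subproblems, as in \cite{BLP:26}.

Two questions remain open. First, the number of rounds at high accuracy lies between $n^{N/3}$ and $n^N$, up to logarithmic factors in the base, and we do not know the exact exponent. Second, our subproblems have few variables but very many constraints. Some such complexity is unavoidable in an oracle model, since a scenario with a short description can simply transmit it. It would be interesting to know the smallest description for which the lower bound holds.

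\end{document}
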